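# Learning a Convex Model Soup in $\sqrt{K/b}$ Passes: The Optimal Memory Trade-off for Subspace Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned model soup minimizes a validation loss over the hyperplane through $K$ fine-tuned checkpoints. When memory holds only $b$ of them, the checkpoints must be read repeatedly. We determine how many passes this takes for convex Lipschitz losses, at high accuracy and for models whose dimension $D$ is much larger than $K$. Up to factors polylogarithmic in $D$, the answer is $\sqrt{K/b}$. In particular, memory for polylogarithmically many checkpoints suffices for $\tilde O(\sqrt K)$ passes, whereas cutting-plane methods use $\tilde O(K)$. The algorithm, **S**ketched **E**ntropic Soup (SE-Soup), takes long steps along an entropic central path and recenters from linear sketches of the checkpoints. The matching lower bound allows randomized algorithms that encode the checkpoints in any way. Both results are information-theoretic: computation between loads is not charged.

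## 1 Introduction

A model soup [1] combines the weights of several fine-tuned models into one. Learning the mixing coefficients improves the soup, but the direct method keeps all $K$ checkpoints in memory. Li, Jiang, Liu, Huang and Kwok [2] treat the task as optimization over a hyperplane and keep only $b$ checkpoints at a time. Their convergence bound for this method, MEHL-Soup, contains a factor $K/b$, which they interpret as a trade-off between speed and memory.

That factor describes one algorithm. We ask what the trade-off is for the problem itself: *with room for $b$ checkpoints, how many passes are needed to find a soup as good as the one found with unlimited memory?* We study convex losses, for which a global guarantee is possible. Cross-entropy for linear probes and for linearized networks [3] are examples.

Two passes produce one subgradient with respect to the coefficients, so cutting planes [4] solve the problem in $\tilde O(K)$ passes. A method that learns about the problem only through such subgradients needs $\Omega(K)$ of them at high accuracy [5]. We show that these are far from the best pass counts. Our contributions are:

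- SE-Soup minimizes every convex Lipschitz loss in $\tilde O(\sqrt{K/b})$ passes with memory for $\tilde O(b)$ checkpoints. It needs no smoothness and no conditioning assumption. To our knowledge, no $o(K)$ bound was known for general convex losses at high accuracy with near-linear memory.
- Every algorithm with $bD$ bits of memory needs $\tilde\Omega(\sqrt{K/b})$ passes, even with $2^{bD/K}$ evaluations of the loss. SE-Soup stays within the corresponding evaluation budget, so the bounds match in one model.

SE-Soup is not a practical method. It uses superpolynomially many loss evaluations and unrestricted scratch space between loads.

## 2 Related Work

**Soups with Limited Memory.** The guarantee in [2] concerns stationary points of smooth, possibly nonconvex losses, and is not comparable with a global guarantee. Quantizing the checkpoints reduces memory empirically [6].

**Passes and Rounds in Convex Optimization.** For linear programs, the Lee–Sidford barrier [7] needs a number of iterations that is roughly the square root of the rank. It has implementations for streamed or distributed constraints [8, 9]. Here the *variables* are streamed and the loss is an arbitrary convex function. Newton Sketch [10] combines sketches with barrier methods. Our path is that of the entropic barrier [11], which is also the path of simulated annealing [12]. Parallel methods of depth $\tilde O(K^{1/3}\epsilon^{-2/3})$ [13] do not improve on cutting planes when $\epsilon\le 1/K$.

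Our hard instance uses Nemirovski's chain [14], the wall of Bubeck et al. [13], and an alternation between two sources of information as in [15]. Its counting argument is in the spirit of memory–query lower bounds [16, 17], which count oracle calls rather than passes.

**Log-Concave Geometry.** We use covering estimates for sublevel sets of log-Laplace transforms and their conjugates. These are closely related to the covering of centroid bodies studied in [18], and [19] gives an estimate of the type in Lemma 8(b). An eigenvalue count related to Lemma 5 appears in [20]. We prove the forms that we need, using Eldan's decomposition by Gaussian observations [21] and the entropy dissipation argument of Otto and Villani [22].

**Preliminary.** Let $\theta_1,\dots,\theta_K\in\mathbb R^D$ be the checkpoints and $\bar\theta$ a reference model, such as their average. Let $A$ have columns $\theta_k-\bar\theta$, and let $f(y)$ be the validation loss of $\bar\theta+y$. An *$\epsilon$-optimal soup* is a vector $\hat\alpha\in\mathbb R^K$ with
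$$f(A\hat\alpha)\le\min_{|\alpha|\le1}f(A\alpha)+\epsilon .$$
Here $|\cdot|$ is the Euclidean norm. As in [2], the output may extrapolate.

An *$S$-bit algorithm* has a state in $\{0,1\}^S$ and a read-only random tape. It makes one or more passes, each reading the columns of $A$ in order. After reading a column, it may compute without restriction and call an oracle that returns $f(y)$ and $\partial f(y)$ at any $y\in\mathbb R^D$. It then writes a new state, and everything else is erased. The output is a function of the final state and the tape.

Throughout, $C$ and $c$ are positive universal constants that may change between occurrences, and $\tilde O,\tilde\Omega$ hide powers of $\log D$.

## 3 Methodology

We first replace the loss by a family of entropic targets (Sec. 3.1). We then compress the checkpoints in the geometry of the current target (Sec. 3.2) and use the compressed copy to follow the path (Sec. 3.3). Exact arithmetic and full knowledge of $f$ are assumed until Appendix B, which removes both.

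### 3.1 Subspace Learning: An Entropic Target

Fix $b\in[1,K]$ and set
$$d=K+D,\qquad p=bD/K,\qquad \lambda=\epsilon/2,\qquad \rho=\tfrac12\sqrt{p/d}.$$
Let $B\alpha=(\alpha,A\alpha)$, and let $V\subset\mathbb R^d$ be the range of $B$. For $x=(\alpha,y)$, put $g(x)=f(y)+\frac\lambda2|x|^2$. For $t>0$, define
$$\Lambda_t(u)=\log\int_{\mathbb R^d}e^{\langle u,x\rangle-tg(x)}\,dx .$$
Let $\mu_{t,u}$ be the probability measure proportional to the integrand, and let $\Lambda_t^*$ be the convex conjugate. Every $x$ is the mean of exactly one $\mu_{t,u}$, namely the one with $u=\nabla\Lambda_t^*(x)$. We track two gaps:
$$\Phi_t(x)=\Lambda_t^*(x)-\min_V\Lambda_t^*,$$
$$\Delta_t(x,u)=\Lambda_t^*(x)+\Lambda_t(u)-\langle u,x\rangle=\mathrm{KL}\big(\mu_{t,\nabla\Lambda_t^*(x)}\,\|\,\mu_{t,u}\big).$$
The function $\Delta_t$ does not depend on the checkpoints. A pair $(x,u)\in V\times\mathbb R^d$ is *centered* at $t$ if
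$$\Phi_t(x)\le p,\qquad \Delta_t(z,u)\le2\Phi_t(z)+p\quad\text{for all }z\in V. \tag{1}$$
Multiplying $t$ and $u$ by $1+\rho$ leaves such a pair *roughly centered* (Lemma 10):
$$\Phi_t(x)\le 3p,\qquad \Delta_t(z,u)\le8\Phi_t(z)+7p\quad\text{for all }z\in V. \tag{2}$$
Since $1/\rho\asymp\sqrt{K/b}$, it remains to restore (1) from (2) in polylogarithmically many passes.

### 3.2 Compressing the Checkpoints

Fix a pair satisfying (2), and drop the index $t$. Put $u^\circ=\nabla\Lambda^*(x)$ and $\Sigma=\mathrm{Cov}(\mu_{u^\circ})$. We search the regions
$$\mathcal Z=\{z:\Delta(z,u)\le15p\},\qquad \mathcal U=\{v:|v|\le5t,\ \Delta(x,v)\le4p\}.$$
In *local coordinates*, primal vectors (including the columns of $B$) are multiplied by $\Sigma^{-1/2}$ and dual vectors by $\Sigma^{1/2}$. This preserves their pairing. The following nets, sketches and projections all use local coordinates.

Both regions can be long, but they have small nets at radius $r=C\sqrt p\log d$. Appendix A.3 proves:

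- **(N1)** $\mathcal Z$ has an $r$-net $\mathcal N$ with $|\mathcal N|\le e^{Cp}$.
- **(N2)** $\mathcal U-u^\circ$ has a finite $r$-net $\mathcal M\ni0$ whose points have norm at most $Cp/\sqrt K$. For a standard Gaussian vector $\gamma$, it satisfies $\mathbb E\max_{\delta\in\mathcal M}\langle\gamma,\delta\rangle\le Cp\log d$.

The nets and $\Sigma$ depend only on $f,t,x,u$. They are recomputed when needed and never stored.

Draw independent $m\times d$ matrices $G_1,G_2$ with i.i.d. $N(0,1/m)$ entries, where $m=\lceil Cp\log^4d\rceil$. One pass stores $G_1B$ and $G_2B$. Consider the candidate soups
$$\mathcal X=\{B\alpha:\alpha\in d^{-C}\mathbb Z^K,\ |\alpha|\le2.5/\lambda\}.$$
*Keep* $z\in\mathcal X$ if $|G_1(z-n)|\le4r$ for some $n\in\mathcal N$. Let $n(z)$ be the first such point, and put $e(z)=z-n(z)$. Each kept soup is thus a known vector plus a short unknown residual.

### 3.3 Efficient Recentering

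Minimizing $\Lambda^*$ on $V$ is the saddle problem for $L(z,v)=\langle v,z\rangle-\Lambda(v)$. For a distribution $w$ on the kept soups, let $z(w),n(w),e(w)$ be the corresponding averages. Write the dual variable as $v=u^\circ+\sigma+\xi$, with $\sigma\in\mathrm{conv}\,\mathcal M$ and $|\xi|\le r$. For a subspace $E$ with orthogonal projector $P_E$, define
$$\hat L_E(w;\sigma,\xi)=\langle u^\circ,z(w)\rangle+\langle\sigma+\xi,n(w)\rangle+\langle G_2\sigma,G_2e(w)\rangle+\langle\xi,P_Ee(w)\rangle-\Lambda(v).$$
This function is linear in $w$ and concave in $(\sigma,\xi)$. It is determined by the two sketches and the inner products of the columns of $B$ with $u^\circ$ and with a basis of $E$. Its saddle points can therefore be found without loading anything. Algorithm 1 enlarges $E$ until the missing term $\langle\xi,P_E^\perp e(w)\rangle$ averages out.

> **Algorithm 1: SE-Soup**
>
> **Input:** the columns of $A$, accuracy $\epsilon$, memory parameter $b$.
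>
> 1. Set $t=\lambda p$, $\alpha=0$, $u=0$ and $J=\lceil C\log^4d\rceil$.
> 2. While $t<8d/\epsilon$:
>    - Multiply $t$ and $u$ by $1+\rho$. Form $x=B\alpha$ (one pass).
>    - Draw fresh $G_1,G_2$. Store $G_1B$, $G_2B$ and $B^\top u^\circ$ (one pass). Set $E_1=\{0\}$.
>    - For $j=1,\dots,J$:
>      - Find $(w_j;\sigma_j,\xi_j)$ with duality gap at most $p/100$ for $\hat L_{E_j}$.
>      - Form $z_j=z(w_j)$ and $e_j=e(w_j)$ (one pass).
>      - Set $E_{j+1}=E_j+\mathrm{span}(e_j,\xi_j)$. Store the inner products of the columns with an orthonormal basis of it (one pass).
>    - Set $\alpha$ to the coefficients of $x^+=\frac14x+\frac3{4J}\sum_jz_j$.
>    - Set $u$ to $u^+=u^\circ+\frac1J\sum_j(\sigma_j+\xi_j)$.
> 3. Return $\alpha$.

### 3.4 Convergence Analysis

**Assumption 1 (Convexity).** The loss $f$ is convex and $1$-Lipschitz, and $\|A\|_{\rm op}\le1$.

**Assumption 2 (Large models).** $K\ge2$, $0<\epsilon\le1$ and $D\ge K^3/\epsilon^2$.

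The unit bounds are normalizations. For Lipschitz constant $G$ and coefficient radius $R$, replace $\epsilon$ by $\epsilon/(GR\|A\|_{\rm op})$.

**Theorem 3 (Upper bound).** *Under Assumptions 1 and 2, for every $b\in[1,K]$, SE-Soup returns an $\epsilon$-optimal soup with probability at least $1-1/D$. It uses $S=CbD\log^5D$ bits, at most $e^{CbD/K}$ oracle calls, which is at most $2^{S/K}$, and at most*
$$C\sqrt{K/b}\,\log^5D\quad\text{passes}.$$

**Theorem 4 (Lower bound).** *Let $K\ge C$, $D\ge K^3$, $\epsilon\le K^{-2}$ and $S\ge D$. Suppose an $S$-bit algorithm makes at most $2^{S/K}$ oracle calls and returns an $\epsilon$-optimal soup with probability at least $2/3$ on every instance satisfying Assumption 1. Then its worst-case number of passes is at least*
$$c\sqrt{\frac{KD}{S\log K}} .$$

Both proofs are in Appendix A. Together they show that, under Assumption 2 with $\epsilon\le K^{-2}$, the optimal number of passes is $\tilde\Theta(\sqrt{KD/S})$ throughout the range $CD\log^5D\le S\le KD$.

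## 4 Comparison and Extensions

| Method | Memory (checkpoints) | Passes |
|---|---|---|
| All checkpoints resident [1] | $K$ | $1$ |
| Subgradient descent | $\tilde O(1)$ | $O(\epsilon^{-2})$ |
| Cutting planes [4] | $\tilde O(1)$ | $\tilde O(K)$ |
| SE-Soup (Theorem 3) | $\tilde O(b)$ | $\tilde O(\sqrt{K/b})$ |
| Lower bound (Theorem 4) | $\tilde O(b)$ | $\tilde\Omega(\sqrt{K/b})$ |

SE-Soup avoids the black-box bound of [5] because it evaluates the loss away from the hyperplane, where evaluations need no loads.

**Layer-wise soups.** With $\ell$ layers there are $K\ell$ columns, and one pass over the checkpoints reads them all. Theorem 3 applies with $K\ell$ in place of $K$.

**Convex-hull soups.** The proof uses only that $g-\frac\lambda2|x|^2$ is convex and Lipschitz. To restrict $\alpha$ to the simplex, add its distance from the simplex to $g$, rescale, and project the output.

## 5 Conclusion

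For convex losses and large models, learning a soup with memory for $b$ of $K$ checkpoints takes $\tilde\Theta(\sqrt{K/b})$ passes at high accuracy. We have not shown that polynomial time suffices for this pass count. The case of random access to checkpoints also remains open.

## A Proofs

### A.1 Cited Results

Let $X$ have a log-concave density $\varphi$ on $\mathbb R^n$, and let $\gamma$ be a standard Gaussian vector.

- **(F1)** [23] The Poincaré constant of $X$ is at most $C\log(n+1)\,\|\mathrm{Cov}X\|_{\rm op}$.
- **(F2)** [24] $\sup\varphi\le C^n(\det\mathrm{Cov}X)^{-1/2}$.
- **(F3)** [25, Theorem 1.5] If $X$ is isotropic and $F$ is finite, nonnegative, convex and positively homogeneous, then $\mathbb EF(\gamma)\le C\log(n+1)\,\mathbb EF(X)$.
- **(F4)** [26] $\mathrm{Var}(\log\varphi(X))\le n$.
- **(F5)** [27] If $h$ is square integrable and independent of $\gamma$, and $Y_s=\sqrt s\,h+\gamma$, then $I(h;Y_{s_0})=\frac12\int_0^{s_0}\mathbb E|h-\mathbb E[h\mid Y_s]|^2ds$.

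We also use standard Gaussian and random-matrix estimates [28]. Integrating $\varphi(\frac{x+x_0}2)\ge\sqrt{\varphi(x)\varphi(x_0)}$ over $x$ gives
$$\sqrt{\sup\varphi}\int\sqrt\varphi\le2^n. \tag{3}$$

### A.2 Covering Estimates

Call a measure *regular* if it has a positive log-concave density on $\mathbb R^d$ and all its exponential moments are finite. For regular $\mu$, $X\sim\mu$ and $q\ge1$, put
$$\Lambda_\mu(\delta)=\log\mathbb Ee^{\langle\delta,X-\mathbb EX\rangle},\qquad\Theta_q(\mu)=\{\Lambda_\mu\le q\},\qquad Z_q(\mu)=\{\Lambda_\mu^*\le q\}.$$
The value $\Lambda^*_\mu(h)$ is the least $\mathrm{KL}(\nu\|\mu)$ among measures $\nu$ with mean $\mathbb EX+h$. An exponential tilt of $\mu$ attains it.

**Lemma 5.** *Let $\mu,\nu$ be log-concave with $\min\{\mathrm{KL}(\nu\|\mu),\mathrm{KL}(\mu\|\nu)\}\le q$. The eigenvalues $\kappa_i$ of $\mathrm{Cov}(\mu)^{-1}\mathrm{Cov}(\nu)$ satisfy $\sum_i\log_+(\kappa_i/C_0)\le2q$, for a universal $C_0\ge1$.*

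*Proof.* Assume $\mathrm{Cov}(\mu)=I$. Project onto the $n$ eigenvectors with $\kappa_i>C_0$, and call the marginal densities $\varphi$ and $\psi$. The Gaussian maximizes entropy, so $\sup\varphi\ge(2\pi e)^{-n/2}$. By (3) and (F2),
$$\int\sqrt{\varphi\psi}\le 2^n\sqrt{\sup\psi/\sup\varphi}\le C^n\prod\kappa_i^{-1/4}.$$
By data processing and Jensen's inequality, both divergences are at least $-2\log\int\sqrt{\varphi\psi}$. Take $C_0=C^4$. ∎

**Lemma 6.** *Let $\mu$ be regular and isotropic, and let $h\in Z_q(\mu)$. There is a regular $\nu_h$ with mean $h$, $\mathrm{Cov}(\nu_h)\preceq2C_0I$ and $\mathrm{KL}(\nu_h\|\mu)\le4q$.*

*Proof.* For $M\succeq0$, let $v_M(a)$ be the minimum of $\mathrm{KL}(\nu\|\mu)+\mathrm{tr}(M\,\mathrm{Cov}\,\nu)$ over $\nu$ with mean $a$. The Gibbs variational principle gives
$$v_M(a)=\sup_\delta\Big[-\log\int e^{\langle\delta,x-a\rangle-(x-a)^\top M(x-a)}\,d\mu(x)\Big].$$
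The minimizer is the Gibbs measure at the optimal $\delta$, so it is regular. By Prékopa's theorem, $v_M$ is convex in $a$.

Let $X$ follow the tilt of $\mu$ with mean $h$, and let $\Sigma_0$ be its covariance. Put $Y=M^{1/2}X+\gamma$ and $N=M^{1/2}\Sigma_0M^{1/2}$. Using the conditional law of $X$ given $Y$ as a competitor,
$$v_M(h)\le\mathbb E\,v_M(\mathbb E[X\mid Y])\le q+I(X;Y)+\mathbb E\,\mathrm{tr}(M\,\mathrm{Cov}(X\mid Y)).$$
We have $I(X;Y)\le\frac12\log\det(I+N)$. The best linear estimator bounds the last term by $\mathrm{tr}\,N(I+N)^{-1}\le\log\det(I+N)$.

By Lemma 5, $\Sigma_0\preceq C_0\Gamma$ for some $\Gamma\succeq I$ with $\log\det\Gamma\le2q$. Hence
$$\log\det(I+N)\le\log\det\Gamma+\log\det(\Gamma^{-1}+C_0M)\le2q+C_0\,\mathrm{tr}M .$$
It follows that $\psi(M):=v_M(h)-2C_0\,\mathrm{tr}M\le4q-\frac12C_0\,\mathrm{tr}M$.

Let $\nu^M$ be the minimizer defining $v_M(h)$. Its tilt parameter minimizes a strictly convex coercive function that varies continuously with $M$, so $\mathrm{Cov}(\nu^M)$ is continuous in $M$. The concave function $\psi$ therefore has the continuous supergradient $\mathrm{Cov}(\nu^M)-2C_0I$, which gives its directional derivatives. By the bound above, $\psi$ has a maximizer $M$ on the positive semidefinite cone.

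Optimality in positive semidefinite directions gives $\mathrm{Cov}(\nu^M)\preceq2C_0I$. Optimality in the directions $\pm M$ gives $\mathrm{tr}\,M(\mathrm{Cov}(\nu^M)-2C_0I)=0$. Thus $\mathrm{KL}(\nu^M\|\mu)=\psi(M)\le4q$. ∎

**Lemma 7.** *Let $W$ have a centered regular law $\nu$ with covariance at most $2C_0I$. For every random variable $Y$,*
$$\mathbb E|\mathbb E[W\mid Y]|^2\le C\log^2d\cdot I(W;Y)+2 .$$

*Proof.* Let $P_s$ be the self-adjoint Markov semigroup of the Dirichlet form $\int|\nabla\phi|^2d\nu$. For a probability density $\phi$ relative to $\nu$, put $a_\phi(s)=\int x\,P_s\phi\,d\nu$. By Cauchy–Schwarz,
$$|a_\phi'(s)|^2=\Big|\int\nabla P_s\phi\,d\nu\Big|^2\le\int\frac{|\nabla P_s\phi|^2}{P_s\phi}\,d\nu=-\frac d{ds}\mathrm{Ent}_\nu(P_s\phi).$$
So $|a_\phi(0)-a_\phi(T)|^2\le T\,\mathrm{Ent}_\nu(\phi)$. This holds first for $\phi$ bounded above and away from zero, and then in general by truncation.

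Take $\phi$ to be the conditional density of $W$ given $Y$. Its expected entropy is $I(W;Y)$, and $a_\phi(T)=\mathbb E[(P_T\,\mathrm{id})(W)\mid Y]$. If $C_P$ is the Poincaré constant of $\nu$, then $\mathbb E|a_\phi(T)|^2\le2C_0d\,e^{-2T/C_P}$. By (F1), this is at most $1$ for $T=C\log^2d$. ∎

**Lemma 8.** *Let $\mu$ be regular and isotropic, and let $r\ge C\sqrt q\log d$.*

*(a) Every $r$-separated subset of $Z_q(\mu)$ has at most $e^{Cq}$ points.*

*(b) Every $r$-separated set $\mathcal M\subset\Theta_q(\mu)$ containing $0$ has at most $e^q$ points, and $\mathbb E\max_{\delta\in\mathcal M}\langle\gamma,\delta\rangle\le Cq\log d$.*

*Proof.* (a) Let $h$ be uniform on a finite $r$-separated subset $H$. Given $h$, draw $X\sim\nu_h$ from Lemma 6 and, independently, $Y_s=\sqrt s\,h+\gamma$. Then $I(h;X)\le\mathbb E\,\mathrm{KL}(\nu_h\|\mu)\le4q$. Put
$$R(s)=\mathbb E|h-\mathbb E[h\mid Y_s]|^2,\qquad R_X(s)=\mathbb E|h-\mathbb E[h\mid X,Y_s]|^2 .$$
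Applying (F5) with and without conditioning on $X$,
$$\int_0^{s_0}(R-R_X)\,ds=2I(X;Y_{s_0})\le8q. \tag{4}$$

Fix $s$, and write $Y=Y_s$ and $a=\mathbb E[h\mid Y]$. Draw $h'$ from the conditional law of $h$ given $(X,Y)$, conditionally independently of $h$. Put $W=X-h'$. Since $\mathbb E[X-h\mid h,Y]=0$,
$$\mathbb E\langle W,h-a\rangle=\mathbb E\langle h-h',h-a\rangle=R_X(s).$$
The triples $(h',X,Y)$ and $(h,X,Y)$ have the same law. So, given $(h',Y)$, the vector $W$ has the law $\nu_{h'}$ translated to mean zero. Moreover,
$$I(W;h\mid h',Y)\le I(X,h';h\mid Y)=I(X;h\mid Y)\le4q .$$
Lemma 7, applied conditionally on $(h',Y)$, gives $\mathbb E|\mathbb E[W\mid h,h',Y]|^2\le\kappa:=Cq\log^2d$. By Cauchy–Schwarz, $R_X\le\sqrt{\kappa R}\le(\kappa+R)/2$. Equivalently, $R\le2(R-R_X)+\kappa$.

Take $s_0=q/\kappa$. Then (4) gives $\int_0^{s_0}R\le17q$. Thus $I(h;Y_{s_0})\le9q$, and $R(s_0)\le17\kappa$ because $R$ is nonincreasing. If $r^2\ge136\kappa$, the point of $H$ nearest to $\mathbb E[h\mid Y_{s_0}]$ equals $h$ with probability at least $1/2$. Fano's inequality gives $\frac12\log|H|\le9q+\log2$.

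(b) For finite $T\subset\Theta_q(\mu)$ containing $0$, and $X\sim\mu$,
$$\mathbb E\max_{\delta\in T}\langle\delta,X\rangle\le\log\sum_{\delta\in T}e^{\Lambda_\mu(\delta)}\le q+\log|T|.$$
By (F3), $\mathbb E\max_T\langle\delta,\gamma\rangle\le C(q+\log|T|)\log d$. If $T$ is $r$-separated, Sudakov's inequality bounds this expectation below by $cr\sqrt{\log|T|}$. The two bounds are incompatible for $|T|=\lceil e^q\rceil$. Both claims follow. ∎

### A.3 Proof of Theorem 3

During the algorithm, $\lambda p\le t\le12d/\epsilon$. Assumption 2 gives $p\ge\max\{K,\ D^{2/3},\ \sqrt{DK}/\epsilon\}$. Let $x^*$ minimize $\Lambda^*$ on $V$, and put $u^*=\nabla\Lambda^*(x^*)\in V^\perp$. For $z\in V$ and $v\in V^\perp$,
$$\Delta(z,v)=\Phi(z)+\Delta(x^*,v),\qquad\text{so}\qquad\Phi(z)=\Delta(z,u^*)\le\Delta(z,v). \tag{5}$$

**Lemma 9.** *In the original coordinates:*

1. *$(2t^2+2t\lambda)^{-1}I\preceq\mathrm{Cov}(\mu_v)\preceq(t\lambda)^{-1}I$ for all $v$.*
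2. *$|\nabla\Lambda^*(z)-t\lambda z|\le t$ for all $z$, and $|u^*|\le t$.*
3. *$|z|\le\big(1+\sqrt{2\Phi(z)/p}\big)/\lambda$ for $z\in V$.*

*Proof.* The upper bound in 1 is the Brascamp–Lieb inequality. The lower bound follows from it and the Cramér–Rao inequality $\mathrm{Cov}(\mu_v)^{-1}\preceq t^2\mathrm{Cov}(\nabla g)$.

Integration by parts gives $\nabla\Lambda^*(z)=t\lambda z+t\,\mathbb E\nabla f$, which proves the first part of 2. Since $u^*\perp x^*$, it also gives $|u^*|^2+t^2\lambda^2|x^*|^2\le t^2$. Finally, $\Lambda^*$ is $t\lambda$-strongly convex by 1, and $t\lambda\ge\lambda^2p$. This proves 3. ∎

**Lemma 10.** *If $(x,u)$ satisfies (1) at $t$, then $(x,(1+\rho)u)$ satisfies (2) at $t'=(1+\rho)t$.*

*Proof.* Fix $z,v$, and let $\chi(\tau)=\Delta_{\tau t}(z,\tau v)\ge0$. The term $\Lambda^*_{\tau t}(z)$ is the minimum, over densities $\nu$ with mean $z$, of $\tau t\int g\,\nu+\int\nu\log\nu$. It is therefore concave in $\tau$. The term $\Lambda_{\tau t}(\tau v)$ has second derivative at most $d/\tau^2$ by (F4). For $|s|\le\rho\le\frac12$, it follows that
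$$\chi(1+s)\le2\chi(1)-\chi(1-s)+4s^2d\le2\chi(1)+p .$$
Apply this with $v=u^*$, once from $t$ to $t'$ and once from $t'$ to $t$. By (5), $\Phi_{t'}\le2\Phi_t+p$ and $\Phi_t\le2\Phi_{t'}+p$ on $V$. Thus $\Phi_{t'}(x)\le3p$, and
$$\Delta_{t'}(z,(1+\rho)u)\le2\Delta_t(z,u)+p\le4\Phi_t(z)+3p\le8\Phi_{t'}(z)+7p .\qquad∎$$

**Proof of (N1) and (N2).** We have $\mathcal Z=\nabla\Lambda(u)+Z_{15p}(\mu_u)$. Let $\mathcal E$ be the image of the unit ball under $\mathrm{Cov}(\mu_u)^{1/2}$. By Lemma 8(a), $e^{Cp}$ translates of $C\sqrt p\log d\cdot\mathcal E$ cover $\mathcal Z$.

By (2), $\mathrm{KL}(\mu_{u^\circ}\|\mu_u)=\Delta(x,u)\le31p$. In local coordinates, Lemma 5 then shows that at most $62p$ semi-axes of $\mathcal E$ exceed $\sqrt{eC_0}$, and that their product is at most $e^{Cp}$. A volume estimate in the span of those axes covers $\mathcal E$ by $e^{Cp}$ balls of radius $C$. This proves (N1).

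Next, $\Delta(x,u^\circ+\delta)=\Lambda_{\mu_{u^\circ}}(\delta)$, so $\mathcal U-u^\circ\subset\Theta_{4p}(\mu_{u^\circ})$. Lemma 9 gives $|x|\le3.5/\lambda$ and $|u^\circ|\le5t$. Hence $\mathcal U-u^\circ$ contains $0$, and its points have local norm at most
$$10t/\sqrt{t\lambda}\le C\sqrt d/\epsilon\le Cp/\sqrt K .$$
Apply Lemma 8(b) to a maximal $r$-separated subset containing $0$. ∎

**Lemma 11.** *With probability at least $1-d^{-3}$, the following hold in local coordinates.*

1. *Every kept $z$ has $|e(z)|\le6r$.*
2. *Every $z\in V$ with $\Phi(z)\le p$ equals $z(w)$ for some $w$.*
3. *$|\langle G_2\sigma,G_2e(w)\rangle-\langle\sigma,e(w)\rangle|\le p/100$ for all $w$ and all $\sigma\in\mathrm{conv}\,\mathcal M$.*

*Proof.* We have $\log(|\mathcal X||\mathcal N|)\le C(K\log d+p)$. By a union bound, $G_1$ preserves all distances between $\mathcal X$ and $\mathcal N$ within a factor $3/2$, except with probability $d^{-4}$. This gives 1. It also shows that every candidate within $2r$ of $\mathcal N$ is kept.

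Let $z\in V$ have $\Phi(z)\le p$. Then $z\in\mathcal Z$ by (2), and its coefficients have norm at most $(1+\sqrt2)/\lambda$ by Lemma 9. The vertices of its grid cell lie in $\mathcal X$. For a fine enough grid they are within local distance $r$ of $z$, by part 1 of Lemma 9. They are therefore kept, which gives 2.

For 3, condition on $G_1$ and fix a kept $z$ with $e=e(z)\ne0$. Let $\delta_\perp$ be the component of $\delta$ orthogonal to $e$. Jointly in $\delta$,
$$\langle G_2\delta,G_2e\rangle-\langle\delta,e\rangle\overset{d}{=}\langle\delta,e\rangle\Big(\frac{|G_2e|^2}{|e|^2}-1\Big)+\frac{|G_2e|}{\sqrt m}\langle\gamma,\delta_\perp\rangle,$$
where $\gamma$ is independent of $G_2e$. Projection does not increase Gaussian width. By (N2) and concentration, outside an event of probability $e^{-CK\log d}$, the absolute value for every $\delta\in\mathcal M$ is at most
$$\frac{Cr}{\sqrt m}\Big(p\log d+\frac p{\sqrt K}\sqrt{K\log d}\Big)\le\frac p{100}.$$
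Take a union bound over $\mathcal X$, and extend by bilinearity. ∎

**Lemma 12.** *On the event of Lemma 11, $(x^+,u^+)$ satisfies (1).*

*Proof.* Take $z=z(w)\in V$ with $\Phi(z)\le p$, and take $v=u^\circ+\sigma+\xi\in\mathcal U$. Put $v_j=u^\circ+\sigma_j+\xi_j$, and let $P_j^\perp$ project onto $E_j^\perp$. The duality gap of iteration $j$ and Lemma 11 give
$$L(z_j,v)-L(z,v_j)\le\tfrac{3p}{100}+\langle\xi,P_j^\perp e_j\rangle-\langle P_j^\perp\xi_j,e(w)\rangle .$$
Both $P_j^\perp e_j$ and $P_j^\perp\xi_j$ lie in $E_{j+1}\cap E_j^\perp$, and these spaces are mutually orthogonal. Their averages over $j$ thus have norms at most $6r/\sqrt J$ and $r/\sqrt J$. Put $\bar z=\frac1J\sum_jz_j$. Since $L$ is linear in $z$ and concave in $v$,
$$L(\bar z,v)-L(z,u^+)\le\tfrac{3p}{100}+12r^2/\sqrt J\le p/4. \tag{6}$$
Write $\phi^*=\Lambda^*(x^*)$. Then $L(\cdot,u^*)=\phi^*$ on $V$, and $L(x^*,\cdot)\le\phi^*$ everywhere. Also $u^*\in\mathcal U$, because $\Delta(x,u^*)=\Phi(x)\le3p$.

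*The dual condition.* The function $\ell(z)=\Delta(z,u^+)-\Phi(z)=\phi^*-L(z,u^+)$ is affine on $V$, and $\ell(x^*)\ge0$. By (6) with $v=u^*$, we have $\ell(z)\le p/4$ whenever $\Phi(z)\le p$.

If $\Phi(z)>p$, apply this bound at $x^*+s(z-x^*)$ with $s=p/\Phi(z)$. It gives $s\,\ell(z)\le p/4$, so $\ell(z)\le\Phi(z)/4$. Hence $\Delta(z,u^+)\le\frac54\Phi(z)+\frac p4$ on $V$.

*The primal condition.* The function $\psi(v)=L(\bar z,v)-\phi^*$ is concave and vanishes at $u^*$. By (6) with $z=x^*$, we have $\psi\le p/4$ on $\mathcal U$.

If $|v|\le5t$ but $v\notin\mathcal U$, put $s=p/\Delta(x,v)$. Then $u^*+s(v-u^*)\in\mathcal U$ by convexity, so $s\,\psi(v)\le p/4$. Therefore
$$\psi(v)\le\tfrac14\big(p+\Delta(x,v)\big)\qquad\text{whenever }|v|\le5t .$$
Since $|x^+|\le4/\lambda$, Lemma 9 allows $v=\nabla\Lambda^*(x^+)$. For this $v$,
$$\Phi(x^+)=L(x^+,v)-\phi^*=\tfrac34\psi(v)+\tfrac14\big(\Phi(x)-\Delta(x,v)\big)\le\tfrac{15}{16}p .\qquad∎$$

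**Completion of the proof.** At $t=\lambda p$, let $\nu=N(0,(t\lambda)^{-1}I)$. Gaussian concentration gives
$$\Delta_t(0,0)\le\mathrm{KL}(\nu\|\mu_{t,0})=\log\mathbb E_\nu e^{-t(f-\mathbb E_\nu f)}\le t/(2\lambda)=p/2 .$$
By (5), the initial pair satisfies (1). Lemmas 10 and 12 preserve (1) through the $O(\sqrt{K/b}\log D)$ outer iterations. Enlarging the constants makes the total failure probability at most $1/(2D)$.

At termination, put $U=tg-\langle u^*,\cdot\rangle$. The measure $\mu_{\nabla\Lambda^*(x)}$ has mean $x$ and divergence $\Phi(x)\le p$ from $\mu_{u^*}\propto e^{-U}$. Jensen's inequality, the variational formula for divergence, and (3) give
$$U(x)-\min U\le2p+2\log\mathbb E_{\mu_{u^*}}e^{(U-\min U)/2}\le2p+2d\le4d .$$
On $V$ we have $U=tg$, and $t\ge8d/\epsilon$. Hence
$$f(A\alpha)\le g(x)\le\min_Vg+\epsilon/2\le\min_{|\alpha'|\le1}f(A\alpha')+\epsilon .$$

Each outer iteration makes $2J+2$ passes. The state holds $2mK+O(Jd)=O(bD\log^4D)$ numbers, because $w_j$ is retained only through $n(w_j)$ and the coefficients of $z(w_j)$. Appendix B shows that $O(\log D)$ bits per number and $e^{Cp}$ oracle calls suffice. ∎

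### A.4 Proof of Theorem 4

Notation in this subsection is independent of Sec. 3. The first lemma says that a short description of a Gaussian matrix cannot predict its action on a fresh direction.

**Lemma 13.** *Let $Z\in\mathbb R^{D'\times n}$ have i.i.d. $N(0,1/D')$ entries, let $s(Z)\in\{0,1\}^S$, and let $v$ be an independent uniform unit vector in $\mathbb R^n$. For each $(s,v)$, let $\mathcal G(s,v)$ be a set of at most $Q$ vectors of norm at most $1$. If $0<q\le\frac12$ and*
$$\eta^2D'\ge C\log(1/q)\,\big(S/n+\log(Q/q)\big),$$
*then $\max_{g\in\mathcal G(s(Z),v)}|\langle g,Zv\rangle|\ge\eta$ with probability at most $2q$.*

*Proof.* Let $\pi(Z)$ be the conditional probability of the event. Draw independent copies $v_1,\dots,v_n$ of $v$, forming the columns of a matrix $R$. A net argument gives $\Pr(\|R\|_{\rm op}>\beta)\le q^n/2$ for $\beta^2=C\log(1/q)$. Let $\mathcal B$ be the event that $\|R\|_{\rm op}\le\beta$ and that the stated event holds for every $v_i$. Then $\Pr(\mathcal B)\ge\Pr(\pi\ge q)\,q^n/2$.

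Now fix $R$ with $\|R\|_{\rm op}\le\beta$. There are at most $2^S(2Q)^n$ choices of a string $s$ and vectors $g_i\in\pm\mathcal G(s,v_i)$. For each choice, $\sum_i\langle g_i,Zv_i\rangle$ is a centered Gaussian with variance at most $\beta^2n/D'$. On $\mathcal B$, one of these sums is at least $n\eta$. Therefore
$$\Pr(\pi\ge q)\le2q^{-n}\,2^S(2Q)^n\,e^{-n\eta^2D'/(2\beta^2)}\le q ,$$
and $\mathbb E\pi\le2q$. ∎

**The instance.** We may assume $K=2n$ and $D=2D'$, by padding with a zero column or row. For a large constant $C_1$, put
$$\rho=C_1\sqrt{\frac{S\log K}{KD}},\qquad T=\Big\lfloor\frac1{18\rho}\Big\rfloor,\qquad\tau=\rho/4 .$$
If $T<3$, the theorem asks for no more than one pass, so assume $T\ge3$. Since $S\ge D$, we have $\rho\ge K^{-1/2}$ and $T\le\sqrt K\le n/2$.

Let $Z_1,Z_2,W_1,W_2$ be independent $D'\times n$ matrices with i.i.d. $N(0,1/D')$ entries. Stack them as $Z=(Z_1;Z_2)$ and $W=(W_1;W_2)$. Before rescaling, the two halves of the stream are
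$$H_1=Z+W/\tau,\qquad H_2=-W/\tau .$$
Independently, draw a uniform orthonormal system $v_1,\dots,v_T$ in $\mathbb R^n$. Put $e_{2i-1}=(Z_1v_i,0)$ and $e_{2i}=(0,Z_2v_i)$. Define
$$N(y)=\min_{c\in\mathbb R^{2T}}\Big\{\sqrt{1+\big|y-\textstyle\sum_ic_ie_i\big|^2}+\rho\|c\|_1\Big\},$$
$$F(y)=\max\Big\{0,\ \ N(y)-2,\ \ 1-\langle e_1,y\rangle-4\rho,\ \ \max_{i<T}\langle e_{2i}-e_{2i+1},y\rangle-4\rho\Big\}.$$
Let $\Omega$ be the event that the Gram matrices of $[Z_1\ W_1]$ and $[Z_2\ W_2]$ are both within $\rho^2$ of the identity in operator norm. Since $\sqrt{K/D}\le1/K$, we have $\Pr(\Omega)\ge1-1/K$.

On $\Omega$, the function $F$ is convex and $2$-Lipschitz, and $\|[H_1\ H_2]\|_{\rm op}\le M:=12/\rho$. With $\kappa=M\sqrt{2T}$, the instance
$$A=[H_1\ H_2]/M,\qquad f(y)=F(\kappa y)/(2\kappa)$$
satisfies Assumption 1. The next two steps assume $\Omega$.

**A good output correlates with $v_T$.** The unit coefficient vector $(\sum_iv_i,\sum_iv_i)/\sqrt{2T}$ corresponds to the argument $y^*=\sum_{i\le2T}e_i$ of $F$. We have $N(y^*)\le1+2T\rho\le2$ and $|\langle e_i,y^*\rangle-1|\le\rho^2\sqrt T\le\rho$. Thus $F(y^*)=0$.

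Write an $\epsilon$-optimal output as $(\alpha,\alpha')/\sqrt{2T}$. It corresponds to $y=Z\alpha+W\omega$, where $\omega=(\alpha-\alpha')/\tau$. Since $\epsilon\le K^{-2}$, we have $F(y)\le2\kappa\epsilon\le\rho$.

In particular $N(y)\le2+\rho$. The definition of $N$ gives $|y|\le\sqrt{1+\rho^2}\,N(y)/\rho$, while $\Omega$ gives $|y|^2\ge2(1-\rho^2)|(\alpha,\omega)|^2$. So $|(\alpha,\omega)|\le2/\rho$. It follows that $\langle e_{2i-1},y\rangle$ and $\langle e_{2i},y\rangle$ are both within $2\rho$ of $\langle v_i,\alpha\rangle$. The affine pieces of $F$ now yield
$$\langle v_1,\alpha\rangle\ge1-7\rho,\qquad\langle v_{i+1},\alpha\rangle\ge\langle v_i,\alpha\rangle-9\rho .$$
Hence $\langle v_T,\alpha\rangle\ge\frac12$, and
$$\langle v_T,\alpha/|\alpha|\rangle\ge\rho/4. \tag{7}$$

**Uncorrelated queries reveal nothing further.** Let $N_j$ and $F_j$ be defined like $N$ and $F$, using only $e_1,\dots,e_{2j-1}$ and the affine pieces that involve only these vectors. The function $N_j$ is continuously differentiable. If $c$ is optimal at $y$ and $z=y-\sum_{i<2j}c_ie_i$, then $\nabla N_j(y)=z/\sqrt{1+|z|^2}$. We claim that $F=F_j$ in a neighborhood of $y$ whenever
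$$|\langle\nabla N_j(y),e_i\rangle|<\rho\qquad\text{for all }i\ge2j. \tag{8}$$

Under (8), extending $c$ by zeros satisfies the optimality conditions for $N(y)$, so $N(y)=N_j(y)$. Also, for $i\ge2j$,
$$|\langle e_i,y\rangle|\le\rho\sqrt{1+|z|^2}+\rho^2\|c\|_1=\rho N(y).$$
Each omitted affine piece is therefore at most $2\rho(N(y)-2)\le\max\{0,N(y)-2\}$. So $F(y)=F_j(y)$. Condition (8) is open, which proves the claim.

**Each half-pass advances one step.** Suppose the algorithm makes $P$ passes with $2P\le T-1$. Call its half-passes *rounds*. Consider a modified run in which round $j$ is answered using $F_j$, and which is cut off after $Q=2^{S/K}$ calls. Fix the random tape.

In this run, the state at the start of round $j$ is a function of $Z,W,v_1,\dots,v_{j-1}$. The queries in round $j$ are determined by that state, by the half $H\in\{H_1,H_2\}$ being read, and by $e_1,\dots,e_{2j-1}$.

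Fix $j$ and $i\ge2j$, and let $Z_\ell v_k$ be the nonzero block of $e_i$. Either $k>j$, or $k=j$ and $\ell=2$. Gaussian conditioning gives
$$Z_\ell=\mathbb E[Z_\ell\mid H]+\varsigma\tilde Z,$$
where $\varsigma\le1$ and $\tilde Z$ is independent of $H$ with i.i.d. $N(0,1/D')$ entries. The conditional mean is $0$ or $\frac{\tau^2}{1+\tau^2}(Z_\ell+W_\ell/\tau)$. On $\Omega$, its operator norm is at most $2\tau=\rho/2$.

Condition on $H$, on $Z_{3-\ell}$, on $v_1,\dots,v_{k-1}$, and on $Z_\ell v_1,\dots,Z_\ell v_{k-1}$. Let $U$ be the orthogonal complement of $v_1,\dots,v_{k-1}$, so that $\dim U\ge n/2$. Then:

- $\tilde Z|_U$ is still Gaussian, and $v_k$ is an independent uniform unit vector in $U$.
- The initial state of round $j$ is a function of $\tilde Z|_U$, because $H$ and $Z$ determine $W$.
- The vectors $\nabla N_j(y)$, for queries $y$ in round $j$, are functions of that state and $v_k$.

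On $\Omega$, a violation of (8) for this $i$ requires $|\langle g,\tilde Zv_k\rangle|\ge\rho/2$, where $g$ is block $\ell$ of one of these gradients. For $C_1$ large, Lemma 13 applies with $\eta=\rho/2$ and $q=K^{-2}$. There are at most $2T^2\le2K$ pairs $(i,j)$. Thus, with probability at least $1-5/K$, the event $\Omega$ holds and every query satisfies (8). On this event, the modified run coincides with the true run.

The output of the modified run depends only on $Z,W,v_1,\dots,v_{T-1}$. Given these, $v_T$ is uniform on a sphere in dimension at least $n/2$. So (7) has probability at most $e^{-cn\rho^2}\le1/K$.

The algorithm therefore succeeds with probability at most $6/K$ on the random instance, which satisfies Assumption 1 with probability at least $1-1/K$. This is a contradiction for large $K$. Hence $P\ge T/2$. ∎

## B Implementation Details

We return to the notation of Sec. 3. Call a quantity *polynomial* if its norm is at most $d^C$. By Assumption 2 and Lemma 9, this holds for $t^{\pm1}$, $\lambda^{\pm1}$, $\Sigma^{\pm1}$, all iterates and all net points. It holds for $G_1,G_2$ except with negligible probability. The functions $\Lambda$ and $\Lambda^*$ have polynomial Lipschitz constants on polynomially bounded sets.

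*Oracle Calls.* We use the following consequence of [29]. Suppose $U(x)-\kappa|x|^2$ is convex and $G$-Lipschitz, with $\kappa^{\pm1}$ and $G$ polynomial. Then one can sample from the density proportional to $e^{-U}$, within total variation $\zeta$, using $\mathrm{poly}(d,\log(1/\zeta))$ evaluations of $U$. In particular, the means and covariances of the measures $\mu_v$ can be estimated to any inverse-polynomial accuracy and failure probability with polynomially many calls.

Projected gradient descent on $\Delta(x,\cdot)$ over $|v|\le5t$ then finds a point $u^\circ$ whose mean $x^\circ=\nabla\Lambda(u^\circ)$ is inverse-polynomially close to $x$. Replacing $x$ by $x^\circ$ in the proof of (N1) and (N2) changes the levels $4p$ and $31p$ to at most $5p$ and $32p$. Estimating $\Sigma$ within a factor $2$ changes only constants.

For the saddle problems, run projected supergradient ascent in $(\sigma,\xi)$ against best responses $w$, and average. All diameters and gradients are polynomial, so polynomially many estimates of $\nabla\Lambda$ give duality gap $p/100$.

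It remains to construct the nets. Let $\mu$ be $\mu_u$ or $\mu_{u^\circ}$, and let $q=Cp$. Draw $d^2e^{5q}$ samples $X_i$, and let $\hat m$ be an accurate estimate of the mean. By the Vapnik–Chervonenkis inequality, with high probability the empirical measure of every halfspace is within $e^{-2q}$ of its true measure. Define
$$\hat\Theta=\{\delta:\ \langle\delta,X_i-\hat m\rangle>4q\text{ for at most a fraction }2e^{-2q}\text{ of the samples}\},$$
$$\hat Z=\{h:\ \langle\delta,h\rangle\le20q\text{ for all }\delta\in\hat\Theta\}.$$
We claim that $\Theta_q(\mu)\subset\hat\Theta\subset10\,\Theta_q(\mu)$ and $Z_q(\mu)\subset\hat Z\subset20\,Z_q(\mu)$.

Put $Y=\langle\delta,X-\mathbb EX\rangle$ for $X\sim\mu$. A centered log-concave variable exceeds $c$ times its standard deviation with probability at least $c$. So membership of $\delta$ in either $\Theta_q$ or $\hat\Theta$ bounds the standard deviation of $Y$ by $Cq$. The error in $\hat m$ therefore shifts $Y$ by at most $q$.

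If $\delta\in\Theta_q$, then $\Pr(Y>3q)\le e^{-2q}$, so $\delta\in\hat\Theta$. If $\delta\in\hat\Theta$, then $\Pr(Y>5q)\le3e^{-2q}$. The tail of $Y$ is log-concave, and $\Pr(Y\ge0)\ge1/e$ by Grünbaum's inequality. Hence $\Pr(Y>y)\le e^{-y/5}$ for $y\ge5q$, and $\mathbb Ee^{Y/10}\le e^{q/2}+1\le e^q$. This proves the first pair of inclusions.

Young's inequality now gives $Z_q\subset\hat Z$. Conversely, suppose $\langle\delta,h\rangle\le q$ on $\Theta_q$. Scaling any other $\delta$ by $q/\Lambda_\mu(\delta)$ shows that $\langle\delta,h\rangle\le\max\{q,\Lambda_\mu(\delta)\}$ for all $\delta$. So $h\in Z_q$, which proves $\hat Z\subset20Z_q$.

Take $\mathcal N$ to be a maximal $r/2$-separated subset of $\hat m+\hat Z$, for $\mu=\mu_u$. Take $\mathcal M\ni0$ to be a maximal $r$-separated subset of those points of $\hat\Theta$, for $\mu=\mu_{u^\circ}$, whose original norm is at most $10t$. Separation is measured in local coordinates. By the inclusions, (N1) and (N2) hold with larger constants.

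These computations are repeated after each load with the same random bits, so they return the same objects. Since $p\ge D^{2/3}$, the total number of calls is at most $e^{Cp}$. Their total failure probability can be made at most $1/(2D)$.

*Finite Precision.* Round every stored number to a multiple of $d^{-C'}$, with $C'$ large. Compute the local geometry from the rounded state. The resulting error in $x$ is absorbed in the passage to $x^\circ$ above.

Define $E_j$ as the span of the *rounded* vectors $e_i,\xi_i$ for $i<j$, and recompute its orthonormal basis when needed. The orthogonality used in Lemma 12 then remains exact.

Every other effect of rounding is bounded by $d^{C-C'}$. The test for keeping a candidate has slack $r$, and the constant in $J$ can be increased to leave slack in (6). The two conclusions of Lemma 12 have slack at least $p/16$, so (1) is restored in every iteration and errors do not accumulate. Each number takes $O(\log D)$ bits, which gives $S=O(bD\log^5D)$.
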